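# Imitation-Guided Redeployment: The Minimax Price of Missing Propensities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy learning from logged trajectories whose action probabilities (propensities) were not recorded and whose logging policy may have used hidden variables. Such logs do not identify policy values. Ma, Wang and Narayanaswamy (2019) proposed to imitate the logger, run the imitation, and learn from the new data. We determine how much new data is needed.

We give imitation procedures that use no rewards and no model of the logger or the environment, and that transfer the logger's coverage of every policy in an arbitrary finite class. One deployment of their output is minimax optimal among all adaptive learners, up to logarithms and, for deterministic classes, a polynomial in the horizon $H$.

For contextual bandits the transfer is lossless. For sequential problems it has a price. With finite-variance importance weights and recorded propensities, accuracy $\varepsilon$ takes order $\varepsilon^{-2}$ logged episodes. Without propensities it takes order $\varepsilon^{-(3-2^{1-H})}$ fresh episodes for deterministic policies, and $\varepsilon^{-3}$ for randomized policies at every $H\ge2$, however large the log. We also find the exponents for all heavier polynomial tails.

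## 1 Introduction

A log of past decisions can be used in two ways. We can reweight it, which works even under hidden confounding but needs the probability of each logged action [2]. Or we can imitate it, run the imitation with its probabilities recorded, and learn from the fresh data. The second route stays open when the probabilities are lost and the logger, perhaps a person or a retired system, cannot be run again. Ma, Wang and Narayanaswamy [1] proposed it as resampling by policy imitation (IML). They proved that the exact marginalization of the logger has at least the logger's entropy, and found that resampling helped in experiments.

Learning, however, depends on *coverage*: the importance weights of good policies must stay small. Imitation need not preserve it. Suppose the logger tosses a fair coin between two actions, and the class has two policies, each playing a different action with probability 99.9%. Under the logger, all weights are below 2. Under either imitation in the class, the other policy's usual action has weight 999. Enlarging the class until it contains the logger can be very costly, because the logger may be far more complex than the policies we want to learn. In sequential problems, even a perfect imitation can lose coverage (Section 5).

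**Table 1.** Minimax sample sizes per unit of $\log|\Pi|$ for a policy class $\Pi$, when the comparator's weights have second moment at most $C$. Here $H$ is fixed, $\varepsilon$ is small, and logarithms are omitted. The first row is known.

| propensities | policies | logged episodes | fresh episodes |
|---|---|---|---|
| recorded | any | $C/\varepsilon^2$ | $0$ |
| missing | any, $H=1$ | $C/\varepsilon^2$ | $C/\varepsilon^2$ |
| missing | deterministic | $C/\varepsilon^2$ | $C^{2-2^{1-H}}/\varepsilon^{3-2^{1-H}}$ |
| missing | randomized, $H\ge2$ | $C/\varepsilon^2$ | $C/\varepsilon^3$ |

In this paper, we show that coverage can be learned without learning the logger. Each candidate policy bets that the imitation underplays it relative to the log, and the imitation is chosen so that the bettors cannot gain in total. This gives a guarantee at every horizon, with no explicit dependence on the horizon or on the numbers of actions and hidden states (Theorem 3). For contextual bandits, it recovers the instance-dependent regret bound available with recorded propensities (Theorem 5). For deterministic policies, it gives a new family of horizon-dependent exponents (Theorem 6).

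We then show that these rates cannot be improved, even by a learner that sees unlimited logs with rewards and changes its policy after every fresh episode (Theorem 7).

The method differs from propensity fitting [12]. We never reweight the old data by fitted probabilities, and the imitation may be far from the logger.

## 2 Redeployment Objectives

**An episode** starts with a hidden variable $h$ drawn from a fixed law. At stage $t=1,\dots,H$, an observation $x_t$, which is a function of $(h,a_{<t})$, is revealed, and an action $a_t$ is chosen from a finite set. The reward is $r(h,a_{1:H})\in[0,1]$. Since $h$ carries all of the environment's randomness, this includes partially observed and non-Markov problems. The case $H=1$ is the confounded contextual bandit of [1]. We take all spaces countable to avoid measurability issues.

A policy $\pi$ sees only the history $\tau_t=(x_1,a_1,\dots,x_t)$. Its value is $J(\pi)=\mathbb E_\pi r$. For a trajectory $\tau=(\tau_H,a_H)$, write $\pi(\tau)=\prod_t\pi(a_t\mid\tau_t)$. A *mixture* $\rho$ draws one policy at the start of an episode and follows it. It is again a policy, and $\rho(\tau)$ is the weighted average of the components' $\pi(\tau)$. The logger $\mu(a_t\mid\tau_t,h)$ is arbitrary and may also see $h$.

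**The learner** knows a finite class $\Pi$ and receives $n$ independent trajectories from $\mu$, without rewards or propensities. It deploys one policy $\hat\rho$ for $m$ episodes, observes their rewards, and returns $\hat\pi$. Its regret against $\pi\in\Pi$ is $J(\pi)-J(\hat\pi)$. For a failure probability $\delta$, put
$$\mathcal T=\{1,2,4,\dots,2^{\lceil\log_2m\rceil}\},\qquad L=\log(4|\Pi|^2|\mathcal T|^2/\delta).$$
We assume $n,m\ge L$, since otherwise our regret bounds are vacuous.

**Coverage** of $\pi$ by a policy or logger $\nu$ is described by the weight $W_\nu=\prod_t\pi(a_t\mid\tau_t)/\nu(a_t\mid\tau_t,h)$, which lies in $(0,\infty]$ under $\pi$. For $f\ge0$,
$$\mathbb E_\pi[f\,1\{W_\nu<\infty\}]=\mathbb E_\nu[W_\nu f].\tag{1}$$
We write $W=W_\mu$. The mass of $\pi$ lost by softly clipping weights at $T$ is
$$\mathrm{Gap}_T(\pi\|\nu)=\mathbb E_\pi\frac{W_\nu}{W_\nu+T}.$$
This is a smooth version of the probability gap in [1]. It is nonincreasing in $T$ and convex under mixing of $\nu$.

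**Learning from fresh data** needs only a small gap. Given episodes $(\tau^i,r_i)$ from a known policy $\rho$, we use logarithmic smoothing [4]:
$$\hat J_T(\pi)=\frac Tm\sum_{i=1}^m\log\Big(1+\frac{\pi(\tau^i)\,r_i}{T\rho(\tau^i)}\Big),\qquad(\hat\pi,\hat T)\in\arg\max_{\Pi\times\mathcal T}\Big\{\hat J_T(\pi)-\frac{TL}m\Big\}.$$

**Lemma 1 (Known propensities; after [3, 4]).** *With probability at least $1-\delta/2$, for all $\pi\in\Pi$ and $T\ge1$,*
$$J(\pi)-J(\hat\pi)\le\mathrm{Gap}_T(\pi\|\rho)+4TL/m.$$

Had rewards and propensities been recorded, the same argument applied to the log would give regret at most
$$\mathrm{Gap}_T(\pi\|\mu)+4TL/n,\tag{2}$$
with $n$ in place of $m$ in $\mathcal T$. This is our benchmark.

**Heavy tails** are common in practice; the weights measured in [1] appear to have infinite variance. For minimax statements we therefore ask only that the comparator satisfy
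$$\mathbb E_\pi W^p\le C\qquad\text{for a given }p\in(0,1].\tag{3}$$
The case $p=1$ is finite variance. Throughout, $s=1+1/p\ge2$.

## 3 Proposed methods

An *audit* with range $R$ has an index set $\mathcal J$ of size at most $|\Pi||\mathcal T|$. To each positive probability vector $q$ on $\mathcal J$ it assigns a policy $\rho_q$ and functions $U_j^q,V_j^q$ from trajectories to $[0,R]$, such that
$$\sum_jq_jU_j^q(\tau)\le\sum_jq_jV_j^q(\tau)\quad\text{for every }\tau.\tag{4}$$
Bettor $j$ pays $V_j$ and receives $U_j$. Condition (4) says that the bettors cannot gain in total.

**Audited imitation** makes one pass through the log. Fix $\eta\in(0,1]$, set $\beta=\eta/(2+\eta)$, and start with wealth $S_j^0=1$. For the $i$th logged trajectory, let $q_i\propto S^{i-1}$ and
$$S_j^i=S_j^{i-1}\Big(1+\frac\beta R\big(U_j^{q_i}(\tau^i)-V_j^{q_i}(\tau^i)\big)\Big).$$
The output $\hat\rho$ is the uniform mixture of $\rho_{q_1},\dots,\rho_{q_n}$.

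Write $\bar{\mathbb E}_\nu U_j=\frac1n\sum_i\mathbb E_\nu U_j^{q_i}$, where each expectation is over a new episode with $q_i$ held fixed.

**Lemma 2 (Audit).** *With probability at least $1-\delta/2$, for all $j$,*
$$\bar{\mathbb E}_\mu U_j\le(1+\eta)\,\bar{\mathbb E}_\mu V_j+\frac{4RL}{\eta n}.$$

We use three audits. All proofs are in the appendix.

### 3.1 Mixture imitation at any horizon

Take $\mathcal J=\Pi$, $\eta=1$ and $R=n/L$. Let $\rho_q$ be the $q$-mixture of $\Pi$, and set
$$U_\pi=\min\{\pi(\tau)/\rho_q(\tau),R\},\qquad V_\pi=1,$$
with $U_\pi=0$ when $\pi(\tau)=0$.

**Theorem 3 (Coverage transfer).** *With probability at least $1-\delta$, for all $\pi\in\Pi$ and $N,T\ge1$,*
$$\mathrm{Gap}_T(\pi\|\hat\rho)\le\mathbb P_\pi(W>N)+\frac{6N}T+\frac{6NL}n,$$
$$J(\pi)-J(\hat\pi)\le\mathbb P_\pi(W>N)+\frac{6NL}n+10\sqrt{\frac{NL}m}.$$

The idea is visible with infinite data. If $\rho$ minimizes the IML loss $-\mathbb E_\mu\log\rho(\tau)$ over mixtures of $\Pi$, the first-order condition is $\mathbb E_\mu[\pi/\rho]\le1$ for all $\pi\in\Pi$. This holds however badly $\rho$ fits. If $W\le N$, then (1) gives $\mathbb E_\pi[\pi/\rho]\le N$. The audit enforces a clipped form of this condition at a cost logarithmic in $|\Pi|$.

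### 3.2 Lossless imitation for contextual bandits

Theorem 3 pays for a high quantile of $W$ even when its mean is small. Mixtures of $\Pi$ cannot avoid such a loss. For example, let the context be a uniformly random $k$-element subset of $[k^2]$. Let $\pi_j$ play $j$ if $j$ is in the subset, and $0$ otherwise. A logger that splits its mass equally between $0$ and a uniform element of the subset has $\mathbb E_{\pi_j}W\le4$ for all $j$. Every mixture $\rho$ gives some $\pi_j$ weight at most $k^{-2}$, and then $\mathbb E_{\pi_j}W_\rho\ge k$.

We therefore choose action probabilities separately in each context.

**Lemma 4 (Balancing).** *For continuous functions $F_a:[0,1]\to\mathbb R$, one per action, there is a distribution $\rho$ with $F_a(\rho(a))\le\sum_b\rho(b)F_b(\rho(b))$ for every $a$.*

For nonincreasing $F_a$, as below, finding $\rho$ is a separable concave program.

Let $H=1$, $\mathcal J=\Pi\times\mathcal T$ and $R=1$. For $j=(\pi,T)$ and context $x$, define
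$$f_j(a,u)=\Big(\frac{\pi(a\mid x)}{\pi(a\mid x)+Tu}\Big)^2,$$
with $f_j=0$ when $\pi(a\mid x)=0$. Obtain $\rho_q(\cdot\mid x)$ from Lemma 4 with $F_a=\sum_jq_jf_j(a,\cdot)$, and set
$$U_j=f_j(a,\rho_q(a\mid x)),\qquad V_j=\sum_b\rho_q(b\mid x)f_j(b,\rho_q(b\mid x)).$$

**Theorem 5 (Lossless transfer).** *Let $H=1$ and $\eta<1$. With probability at least $1-\delta$, for all $\pi\in\Pi$ and $T\in\mathcal T$,*
$$(1-\eta)\,\mathrm{Gap}_T(\pi\|\hat\rho)\le\mathrm{Gap}_T(\pi\|\mu)+\frac{4TL}{\eta n}.$$
*For $\eta=1/2$, on the same event and for all $T\ge1$,*
$$J(\pi)-J(\hat\pi)\le2\,\mathrm{Gap}_T(\pi\|\mu)+\frac{32TL}n+\frac{8TL}m.$$

With $m=n$, this is the benchmark (2) up to constants, on every instance and for every comparator. It also covers problems such as text generation, where later observations are known functions of the context and the actions, by treating $a_{1:H}$ as one action.

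### 3.3 Sequential imitation for deterministic policies

Let $\Pi$ be deterministic, and write $\pi(\tau_t)$ for the action chosen. Let $w_t$ be the inverse of the probability that the imitation gives this action. We will see that the log controls the $H$ monomials $w_t^{1+p}w_{t+1}\cdots w_H$. One weighted geometric mean of them is a power of the full weight $w_1\cdots w_H$. Its weights and the resulting exponent are
$$\lambda_t=\frac{s^{1-t}}{\sum_{k=1}^Hs^{1-k}},\qquad\kappa=s-s^{1-H}.$$

Given $p$ and $C\ge1$, take $\mathcal J=\Pi$, $\eta=1$, $B=nC/L$ and $R=4B$. Let $I_t^\pi$ indicate that $a_1,\dots,a_t$ agree with $\pi$, with $I_0^\pi=1$, and put $Z_0^\pi=0$. At history $\tau_t$, define
$$f_{\pi,t}(a,u)=I^\pi_{t-1}\,1\{a=\pi(\tau_t)\}\,\min\Big\{B,\ \frac{Z^\pi_{t-1}}u+\frac{\lambda_t}{u^{1+p}}\Big\},$$
where the minimum is $B$ at $u=0$. Obtain $\rho_q(\cdot\mid\tau_t)$ from Lemma 4 with $F_a=\sum_\pi q_\pi f_{\pi,t}(a,\cdot)$. After action $a_t$, set $Z_t^\pi=f_{\pi,t}(a_t,\rho_q(a_t\mid\tau_t))$.

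Finally, with $u_t=\rho_q(\pi(\tau_t)\mid\tau_t)$ and $y_t=\min\{B,\lambda_tu_t^{-1-p}\}$, set
$$U_\pi=Z_H^\pi,\qquad V_\pi=\sum_tI^\pi_{t-1}u_ty_t.$$

**Theorem 6 (Deterministic policies).** *With probability at least $1-\delta$, for all $T\ge1$ and all $\pi\in\Pi$ satisfying (3),*
$$J(\pi)-J(\hat\pi)\le\frac{10C}{T^{1/\kappa}}+10\,C^{1-1/s}\Big(\frac Ln\Big)^{1/s}+\frac{4TL}m.$$

The horizon enters only through $\kappa$. For $p=1$ and a large log, the regret is of order $m^{-1/2},m^{-2/5},m^{-4/11},\dots$ at horizons $1,2,3,\dots$

## 4 Minimax rates for causal exploration

By (2), order $Ln_\varepsilon$ logged episodes suffice when propensities are recorded, where
$$n_\varepsilon=\frac1\varepsilon\Big(\frac C\varepsilon\Big)^{1/p}.$$
When they are missing, the number of fresh episodes is governed by
$$m_\varepsilon=n_\varepsilon\times\begin{cases}1,&H=1,\\[2pt]\min\big\{(C/\varepsilon)^{1-s^{1-H}},\ 1/\varepsilon\big\},&\text{deterministic classes},\\[2pt]1/\varepsilon,&\text{randomized classes},\ H\ge2.\end{cases}$$

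For lower bounds we allow an *adaptive* learner, which may run any policy in each fresh episode and return any policy. We say it *fails* on $\Pi$ if, for some environment and logger, its expected regret exceeds $\varepsilon$ against a policy in $\Pi$ satisfying (3).

**Theorem 7 (Price of missing propensities).** *Let $p\in(0,1]$, $C\ge5$ and $0<\varepsilon\le1/(64H^2)$. There are constants $c_p,c_p'>0$, depending only on $p$, such that the following hold in each of the three cases.*

*(a) For every finite class, $n\ge c_pLn_\varepsilon$ reward-free logged episodes and one deployment of $m\ge c_pLm_\varepsilon$ episodes give regret at most $\varepsilon$ against every $\pi\in\Pi$ satisfying (3), with probability at least $1-\delta$.*

*(b) For every integer $d\ge1$ there is a class with $\log|\Pi|\le sd\log(C/\varepsilon)$ on which every adaptive learner with $m\le c_p'H^{-2s}d\,m_\varepsilon$ fails. This holds for every $n$, even if the log contains rewards. The factor $H^{-2s}$ can be omitted for randomized classes.*

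*(c) For every $d$ and $m$ there is a deterministic class with $\log|\Pi|=d\log(4m+4)$ on which every adaptive learner with $n\le c_p'd\,n_\varepsilon$ fails, even if the log contains rewards and propensities.*

Thus, up to the stated factors, neither kind of data can substitute for the other, and adaptivity does not help in the worst case.

**Corollary 8 (No confounders).** *For every finite $n$, Theorem 7(b) remains true when the logger is unknown but depends only on the observed history.*

## 5 A two-stage paradox

Each patient responds to exactly one of 100 first-line drugs, and only the physician can tell which. She prescribes that drug half of the time, and a uniformly random drug otherwise. Responders then receive one of 10,000 follow-up treatments. One unknown treatment cures every responder, and the others cure only a few. The physician gives the universal treatment with probability $1/10{,}000$. Otherwise she gives another treatment that she knows will cure this patient.

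In the log, both decisions look uniform and every responder is cured. A perfect imitation is therefore uniform at both stages. Let $\pi$ randomize the first drug and give responders the universal treatment.

**Table 2.** A perfect imitation can have much worse coverage than the logger.

| | physician | perfect imitation |
|---|---|---|
| patients reaching stage 2 | 50.5% | 1% |
| episodes per trial of the universal treatment | about 20,000 | 1,000,000 |
| second moment of the weights of $\pi$ | 3.96 | 100.99 |

At one stage, averaging over $h$ cannot increase this second moment, by Jensen's inequality. At two stages, the physician uses $h$ to oversample the rare patients for whom the second decision matters. No policy without $h$ can do so. The lower bound for randomized classes is this example, and the one for deterministic classes nests its first stage $H-1$ times.

## 6 Discussion and conclusion

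*Does a poor imitation loss mean that redeployment will fail?* No. None of our bounds involves the quality of fit. The imitation only has to cover those policies in the class that the logger covered.

*When do propensities matter most?* For one-stage decisions, an experiment of about the size of the log replaces them. For sequential decisions, the experiment may have to be larger by a factor of order $1/\varepsilon$.

*What remains open?* Our procedures take time linear in $|\Pi|$, so the results are statistical, and we report no experiments. Coverage is measured on whole trajectories, as in importance weighting, so $C$ can be exponential in $H$. We have not closed the logarithmic gaps, or the polynomial gap in $H$ for deterministic classes.

## A Related work

Chen et al. [5] show that maximum likelihood transfers coverage in sequence generation. Their main theorem assumes that the data distribution is in the model class, and they also treat misspecified and convex classes. Their target is coverage of the data distribution. Here no mixture of $\Pi$ need cover the logger, and the dynamics are unknown and confounded.

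Zhang and Zanette [6] design one exploration policy from unconfounded data in tabular MDPs. Their offline and online sample sizes have the same orders in $\varepsilon$ as Theorem 3 with bounded weights. They need only state-action coverage, but depend polynomially on the numbers of states and actions. Xie et al. [7] assume that the reference policy can be run. Without further structure, good state coverage does not make agnostic policy learning tractable [8].

Confounded logs have also been used through adjustment formulas [9], causal bounds in tabular models [10] and sensitivity models [11]. That imitating a privileged agent can go wrong sequentially is discussed in [20].

Several of our tools are borrowed:

- The wealth update is Prod [13]. Choosing a forecast so that bettors cannot gain is defensive forecasting [14].
- Deriving a loss comparison from such tests, as in Theorem 5, follows the pattern of [15].
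- The first-order condition in Section 3.1 is that of log-optimal portfolios [16], and the first audit is a clipped form of Soft-Bayes [17].
- Exploration that controls the weights of a whole policy class goes back to [18].
- Inequality (6) below is a form of Manski's bound [19], and Corollary 8 uses the device of Robins and Ritov [21].

To our knowledge, the coverage guarantees, the sequential audit and the minimax exponents are new.

## B Learning from fresh data

**Proof of Lemma 1.** Condition on $\rho$. Fix $\pi\in\Pi$ and $T\in\mathcal T$, and write $w=W_\rho$ and $G=\mathrm{Gap}_T(\pi\|\rho)$. By (1),
$$\mathbb E_\rho[1+wr/T]\le1+J(\pi)/T.$$
Using $r\le1$ and (1) again,
$$\mathbb E_\rho\frac1{1+wr/T}\le1-\mathbb E_\rho\frac{wr}{T+w}=1-\mathbb E_\pi\frac r{T+w}\le1-\frac{J(\pi)-G}T.$$
Apply Markov's inequality to the two products over the $m$ episodes, using $1+z\le e^z$. Except with probability $2e^{-L}$,
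$$J(\pi)-G-TL/m\le\hat J_T(\pi)\le J(\pi)+TL/m.$$
The union bound over $\Pi\times\mathcal T$ costs at most $\delta/2$. On the good event,
$$J(\hat\pi)\ge\hat J_{\hat T}(\hat\pi)-\hat TL/m\ge\hat J_T(\pi)-TL/m\ge J(\pi)-G-2TL/m.$$
For real $T\in[1,m]$, round up to $\mathcal T$, which at most doubles $T$. For $T>m$ the claim is vacuous. ∎

## C Audits and balancing

**Proof of Lemma 2.** By (4), total wealth never increases, so $S_j^n\le|\mathcal J|$. For $u,v\in[0,1]$,
$$\frac1{1+\beta(u-v)}\le1-\frac{\beta u}{1+\beta}+\frac{\beta v}{1-\beta}.$$
Indeed, the left side is convex, the right side is affine, and the inequality holds at the four corners. Put
$$\Delta_{ij}=\frac\beta R\Big(\frac{\mathbb E_\mu U_j^{q_i}}{1+\beta}-\frac{\mathbb E_\mu V_j^{q_i}}{1-\beta}\Big).$$
Given the first $i-1$ trajectories, $S_j^{i-1}/S_j^i$ has mean at most $e^{-\Delta_{ij}}$. Hence $\exp(\sum_{i\le n}\Delta_{ij})/S_j^n$ has mean at most 1.

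By Markov's inequality and a union bound, with probability at least $1-\delta/2$, every $j$ satisfies
$$\sum_i\Delta_{ij}\le\log S_j^n+\log(2|\mathcal J|/\delta)\le L.$$
Multiply by $(1+\beta)R/(\beta n)$, and use $\frac{1+\beta}{1-\beta}=1+\eta$ and $\frac{1+\beta}\beta\le\frac4\eta$. ∎

**Proof of Lemma 4.** Let $\rho$ maximize $\sum_b\int_0^{\rho(b)}F_b(u)\,du$ over the simplex. The derivative toward vertex $a$ is $F_a(\rho(a))-\sum_b\rho(b)F_b(\rho(b))$, and it cannot be positive. ∎

In Appendices D–F we work on the intersection of the events of Lemmas 1 and 2.

## D Coverage transfer by mixtures

**Proof of Theorem 3.** Since $\sum_\pi q_\pi\pi(\tau)=\rho_q(\tau)$, condition (4) holds. Lemma 2 gives $\bar{\mathbb E}_\mu U_\pi\le2+4=6$.

For every $w\ge0$, we have $w/(w+T)\le\min\{w,R\}/\min\{T,R\}$. Splitting on $W\le N$ and using (1),
$$\mathrm{Gap}_T(\pi\|\rho_q)\le\mathbb P_\pi(W>N)+N\Big(\frac1T+\frac1R\Big)\mathbb E_\mu U_\pi^q.$$
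Average over $q_1,\dots,q_n$ and use convexity to get the first claim. The second follows from Lemma 1 with $T=\sqrt{3Nm/(2L)}\ge1$, since $2\sqrt{24}<10$. ∎

## E Lossless transfer at one stage

**Proof of Theorem 5.** Lemma 4 gives (4). Fix $q$ and $j=(\pi,T)$. Write $\rho=\rho_q$ and $g=\pi/(\pi+T\rho)$, with $g=0$ where $\pi=0$.

For numbers $\pi,\nu\ge0$, we have $2\pi g-(\pi+T\nu)g^2\le\pi^2/(\pi+T\nu)$, reading $0/0$ as $0$. Equality holds when $\nu=\rho$. Summing over actions and averaging over $h$ gives
$$\mathrm{Gap}_T(\pi\|\nu)\ge\mathbb E\sum_a\big[2\pi g-(\pi+T\nu)g^2\big],$$
again with equality for $\nu=\rho$. The context has the same law under $\mu$ and $\rho$. Subtracting the two cases therefore gives
$$\mathrm{Gap}_T(\pi\|\rho)-\mathrm{Gap}_T(\pi\|\mu)\le T\,(\mathbb E_\mu U_j^q-\mathbb E_\mu V_j^q).$$
Also $T\rho g^2=\pi g(1-g)\le\pi g$, so $T\,\mathbb E_\mu V_j^q\le\mathrm{Gap}_T(\pi\|\rho)$.

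Let $\bar G$ be the average of $\mathrm{Gap}_T(\pi\|\rho_{q_i})$ over $i$. Lemma 2 now yields
$$\bar G-\mathrm{Gap}_T(\pi\|\mu)\le\eta\bar G+\frac{4TL}{\eta n}.$$
By convexity, $\mathrm{Gap}_T(\pi\|\hat\rho)\le\bar G$, which proves the first claim. For the second, round $T\le m$ up to $\mathcal T$ and apply Lemma 1. For $T>m$ it is vacuous. ∎

## F Coverage transfer for deterministic policies

**Proof of Theorem 6.** We drop the superscript $\pi$ when it is clear.

*Step 1: the construction is an audit.* Since $\min\{B,a+b\}\le a+\min\{B,b\}$ for $a,b\ge0$,
$$\sum_b\rho_q(b\mid\tau_t)f_{\pi,t}(b,\rho_q(b\mid\tau_t))\le Z_{t-1}+I_{t-1}u_ty_t.$$
The left side is zero if $u_t=0$. By Lemma 4, whatever action is taken,
$$\sum_\pi q_\pi Z_t\le\sum_\pi q_\pi(Z_{t-1}+I_{t-1}u_ty_t).$$
Summing over $t$ gives (4).

For the range, $u_t^{1+p}y_t\le\lambda_t$ and $\lambda_t\le2^{1-t}$ imply
$$u_ty_t\le\lambda_t^{1/(1+p)}y_t^{1/s},\qquad\sum_t\lambda_t^{1/(1+p)}\le\sum_t2^{(1-t)/2}\le4.\tag{5}$$
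Since $B\ge1$, we get $V_\pi\le4B^{1/s}\le4B$. Also $U_\pi\le B$.

*Step 2: $Z_H$ dominates a power of the weight.* On trajectories of $\pi$, put $w_t=1/u_t\in[1,\infty]$ and $w=\prod_tw_t=W_{\rho_q}$. Induction on $t$ gives $y_t\le Z_t\le Z_H$ and
$$Z_H=\min\Big\{B,\ \sum_t\lambda_t\,w_t^{1+p}w_{t+1}\cdots w_H\Big\}.$$
Let $\gamma=1/(1-s^{-H})=s/\kappa$. Then $(1+p)\lambda_t=\gamma s^{1-t}$ and $\sum_{k<t}\lambda_k=\gamma(1-s^{1-t})$. These add to $\gamma$ for every $t$. The weighted AM–GM inequality therefore gives
$$Z_H\ge\min\{B,w^\gamma\}.$$

*Step 3: $Z_H$ has a small mean.* If $a_{<t}$ agrees with $\pi$, the pair $(h,a_{<t})$ has probability $\mathbb P(h)$ under $\pi$, and at most $\mathbb P(h)$ under $\mu$. So for every function $\phi\ge0$ of $\tau_t$,
$$\mathbb E_\mu[I_{t-1}\phi]\le\mathbb E_\pi\phi.\tag{6}$$
Combining (5), (6) and $y_t\le Z_H$ gives $\bar{\mathbb E}_\mu V_\pi\le4\,\bar{\mathbb E}_\pi Z_H^{1/s}$.

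Under (3), $W$ is finite almost surely and $\mathbb E_\mu W^{1+p}\le C$. Put $z=\bar{\mathbb E}_\mu Z_H/C$. By (1) and Hölder's inequality,
$$\bar{\mathbb E}_\pi Z_H^{1/s}=\bar{\mathbb E}_\mu[WZ_H^{1/s}]\le C^{1-1/s}(\bar{\mathbb E}_\mu Z_H)^{1/s}=Cz^{1/s}.$$
Lemma 2, with $4RL/n=16C$, now gives $z\le8z^{1/s}+16$. Since $s\ge2$, this forces $z\le100$. Hence
$$\bar{\mathbb E}_\pi Z_H^{1/s}\le10C.$$

*Step 4: the gap.* Since $\kappa\ge s-1\ge1$, Step 2 gives
$$\frac w{w+T}\le\min\{1,(w/T)^{1/\kappa}\}\le Z_H^{1/s}\,(T^{-1/\kappa}+B^{-1/s}).$$
By Step 3 and convexity, $\mathrm{Gap}_T(\pi\|\hat\rho)\le10C(T^{-1/\kappa}+B^{-1/s})$. Substitute $B=nC/L$ and apply Lemma 1. ∎

## G Minimax rates

### G.1 Proof of Theorem 7(a)

For any class, Markov's inequality gives $\mathbb P_\pi(W>N)\le\varepsilon/3$ at $N=(3C/\varepsilon)^{1/p}$. Theorem 3 then shows that $n\ge18NL/\varepsilon$ and $m\ge900NL/\varepsilon^2$ suffice.

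For $H=1$, use $\mathrm{Gap}_T(\pi\|\mu)\le CT^{-p}$ and Theorem 5 with $T=(6C/\varepsilon)^{1/p}$.

For deterministic classes, use Theorem 6 with $T=(30C/\varepsilon)^\kappa$. It suffices that $n\ge30^sLn_\varepsilon$ and $m\ge12TL/\varepsilon$. Since $\kappa=1/p+1-s^{1-H}\le s$, this gives the first term of the minimum in $m_\varepsilon$. Theorem 3 gives the second, and we run whichever audit has the smaller bound. ∎

### G.2 Proof of Theorem 7(b)

**The environments.** The actions at stage $t$ are $[K_t]$, with $K_H\ge4$. The hidden variable has the following independent components:

- A type $\xi$, which is uniform on $[d]$ with probability $\sigma_1$, and $0$ otherwise.
- For each $t<H$, a uniform element $b_t$ of $[K_t]$.
- A uniform ordered pair $(b_H,b_H')$ of distinct elements of $[K_H]$.

The episode is *alive* at stage $t$ if $\xi\ne0$ and $a_k=b_k$ for all $k<t$. The observation is $\xi$ while alive, and $0$ otherwise. Under every policy, the probability of being alive at stage $t$ is $\sigma_t=\sigma_1/\prod_{k<t}K_k$. Write $\sigma=\sigma_H$.

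The *code* of an episode is $a_{1:H}$ in the deterministic version, and $a_H$ in the randomized version. Let $M$ be the number of codes, and let $\theta=(\theta_1,\dots,\theta_d)$ be a vector of codes. The reward is 1 if the episode is alive at stage $H$ and either its code is $\theta_\xi$ or $a_H\in\{b_H,b_H'\}$. Otherwise it is 0.

While alive, $\pi_\theta$ plays the code $\theta_\xi$, acting uniformly at any stage outside the code. Let $\Pi=\{\pi_\theta\}$, so $|\Pi|=M^d$.

While alive at $t<H$, the logger plays $b_t$ with probability $1-1/H$, and uniformly otherwise. While alive at stage $H$, it plays the last action $y$ of $\theta_\xi$ with probability $1/K_H$. Otherwise it plays the first of $b_H,b_H'$ that differs from $y$. When the episode is not alive, $\pi_\theta$ and the logger both play action 1.

**The log is uninformative.** Nothing before stage $H$ depends on $\theta$. In an episode alive at stage $H$, the logged action is uniform by symmetry, independently of the past, and the reward is 1. So the law of the log, including rewards, does not depend on $\theta$.

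**Fresh episodes must search for $\theta$.** For a policy $\nu$, let $\nu(c\mid k)$ be the probability that it produces code $c$ when shown observation $k$ at every stage. The probability of type $k$, survival to stage $H$ and code $c$ is $(\sigma/d)\,\nu(c\mid k)$. Therefore
$$J(\pi_\theta)-J(\nu)=\sigma\Big(1-\frac2{K_H}\Big)\Big(1-\frac1d\sum_k\nu(\theta_k\mid k)\Big).$$

Draw $\theta$ uniformly and fix $k$. Couple the learner's run with a modified run in which playing the code $\theta_k$ no longer triggers a reward for type $k$. Use the same log, hidden variables and internal randomness. The modified run is independent of $\theta_k$.

The runs coincide unless some modified episode has type $k$, is alive at stage $H$, and has code $\theta_k$. This has probability at most $m\sigma/(dM)$. Hence
$$\mathbb E\,\hat\pi(\theta_k\mid k)\le\frac{m\sigma/d+1}M.\tag{7}$$
Since $M\ge K_H\ge4$, we conclude:
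$$m\le\frac{dM}{4\sigma}\quad\Longrightarrow\quad\text{the expected regret, averaged over }\theta\text{, is at least }\sigma/4.\tag{8}$$

**Randomized classes.** Use the construction with two stages, and pad longer horizons with single-action stages. Take $\sigma_1=1$ and $K_1=\lfloor1/(8\varepsilon)\rfloor$, so $\sigma\in[8\varepsilon,16\varepsilon]$. Put $N=(C/(2\sigma))^{1/p}$ and $M=K_2=\lfloor N/(2\sigma)\rfloor\ge4$.

Under $\pi_\theta$, we have $W=2$ if $a_1\ne b_1$. Otherwise, which has probability $\sigma$, we have $W\le2\sigma K_2\le N$. Thus
$$\mathbb E_{\pi_\theta}W^p\le2+C/2<C.$$
The threshold in (8) is at least $dN/(16\sigma^2)\ge c_p'd\,n_\varepsilon/\varepsilon$, and the regret is at least $2\varepsilon$.

**Deterministic classes, including $H=1$.** Put $D=C/(6H^2)$ and $\sigma=8\varepsilon\le D/4$. Let $K_H=\lfloor(D/\sigma)^{1/p}\rfloor\ge4$. For $t=H-1,\dots,1$, define
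$$K_t=\Big\lfloor\min\big\{(D/\sigma_{t+1})^{1/(1+p)},\ 1/\sigma_{t+1}\big\}\Big\rfloor,\qquad\sigma_t=K_t\sigma_{t+1}.$$
By backward induction, $K_t\ge1$, $\sigma_t\le\min\{1,D\}$ and $\sigma_tK_t^p\le D$ for all $t$.

Under $\pi_\theta$, if $t$ is the last stage at which the episode is alive, then $W\le(1-1/H)^{1-t}HK_t\le eHK_t$. The first factor is read as 1 when $t=1$. If $\xi=0$, then $W=1$. Thus
$$\mathbb E_{\pi_\theta}W^p\le1+eH\sum_t\sigma_tK_t^p\le1+eH^2D\le1+C/2<C.$$

It remains to bound $M$ from below. Since $\lfloor z\rfloor\ge z/2$ for $z\ge1$,
$$\sigma_t\ge\tfrac12\min\{1,\ D(\sigma_{t+1}/D)^{1/s}\}.$$
Let $\alpha_t=\min\{1,D(\sigma/D)^{s^{t-H}}\}$. Then $D(\alpha_{t+1}/D)^{1/s}\ge\alpha_t$. This is immediate if $\alpha_{t+1}<1$. If $\alpha_{t+1}=1$, then $D\ge1$ and the left side is at least 1.

Since $4^{-1/s}\ge1/2$, backward induction from $\sigma_H=\alpha_H$ gives $\sigma_t\ge\alpha_t/4$. Therefore
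$$M=K_H\frac{\sigma_1}\sigma\ge\frac18\Big(\frac D\sigma\Big)^{1/p}\min\Big\{\frac1\sigma,\ \Big(\frac D\sigma\Big)^{1-s^{1-H}}\Big\}.$$
As $D/\sigma=C/(48H^2\varepsilon)$, the threshold in (8) is at least $c_p'H^{-2s}d\,m_\varepsilon$. The regret is again at least $2\varepsilon$.

In both versions $M\le(C/\varepsilon)^s$, which gives the bound on $|\Pi|$. ∎

### G.3 Proof of Theorem 7(c)

Use one stage, padded as before. Put $\sigma=4\varepsilon$, $N=(C/(8\varepsilon))^{1/p}$ and $M=4m+4$. The observed type $\xi$ is uniform on $[d]$ with probability $\sigma$, and $0$ otherwise. The actions are $\{0\}\cup[M]$.

For $\theta\in[M]^d$, the reward is $1\{\xi\ne0,\ a=\theta_\xi\}$. When $\xi\ne0$, the policy $\pi_\theta$ plays $\theta_\xi$, and the logger plays $\theta_\xi$ with probability $1/N$ and $0$ otherwise. When $\xi=0$, both play $0$. Then $\mathbb E_{\pi_\theta}W^p\le1+\sigma N^p<C$.

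The log, including rewards and propensities, reveals nothing about $\theta_k$ unless it contains type $k$ with action $\theta_k$. That event has probability at most $n\sigma/(dN)$. Extend the coupling behind (7) by replacing each such record with the record for action 0. This gives
$$\mathbb E\,\hat\pi(\theta_k\mid k)\le\frac{n\sigma}{dN}+\frac{m+1}M.$$
For $n\le dN/(4\sigma)$, the right side is at most $1/2$. The expected regret, averaged over $\theta$, is then at least $\sigma/2=2\varepsilon$. ∎

### G.4 Proof of Corollary 8

In the construction of G.2, draw a table $h_1,\dots,h_Q$ independently from the law of $h$. Each episode draws a uniform identifier $\ell\in[Q]$, includes it in the first observation, and uses $h=h_\ell$. For each fixed table, the logger depends only on the observed history. The policies $\pi_\theta$ ignore $\ell$.

Consider the $n$ logged episodes, the $m$ fresh episodes, and one test episode of $\hat\pi$. Their identifiers are distinct except with probability at most $(n+m+1)^2/Q$. Given distinct identifiers, and averaging over the table, their hidden variables are independent with the original law. So the regret, averaged over $\theta$ and the table, is at least $2\varepsilon-o(1)$ as $Q\to\infty$.

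There are finitely many $\theta$, and $W$ is bounded under each $\pi_\theta$. By the law of large numbers, the strict inequalities $\mathbb E_{\pi_\theta}W^p<C$ all persist with probability $1-o(1)$ over the table. Since regret is at most 1, for large $Q$ some table and some $\theta$ satisfy (3) and have expected regret above $\varepsilon$. ∎
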